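# The Tail of the Delay in Bandit Quickest Changepoint Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor that reads one sensor at a time must find an informative sensor before it can detect a change. For the mean detection delay, this search is known to be free to first order. We ask whether it stays free when late alarms must be exponentially rare. Consider guarantees of the form "the delay is at most $D_\theta\log(1/\alpha)$ plus an exponential variable of rate $\rho_\theta$", where $\alpha$ is the false alarm probability and $\theta$ is the post-change parameter. For finite bandit changepoint models, we determine exactly which such guarantees can hold for all $\theta$ at once as $\alpha\to0$. The answer is a family of inequalities for multivariate Rényi divergences, and a deterministic detector without forced exploration attains it. We deduce the optimal high-probability deadline for every family of anomalies probed one location at a time. We also obtain a sharp deadline bound for linear Gaussian sensing.

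## 1 Introduction

We study the distribution of the delay in bandit quickest change detection (BQCD), a problem formulated by Gopalan, Lakshminarayanan and Saligrama [GLS21]. A learner chooses one sensing action per round and sees only its outcome. At an unknown time the system moves to an unknown parameter $\theta$. Let $I_\theta$ be the Kullback–Leibler information of the best action for $\theta$. The optimal mean delay is asymptotically $\log(1/\alpha)/I_\theta$, the same as for an oracle that knows $\theta$ [VFM24].

*Example scenario.* One beam watches 25 locations for an intruder. The simulations of [GLS21, Table 1] report a mean and standard deviation of $31\pm5$ for the oracle and $253\pm216$ for the $\epsilon$-greedy change detector. An operator who must catch the intruder by a deadline cares about this spread as much as about the mean. Does the spread come from the algorithm, or is it the price of not knowing where to look? In general, **how light can the tail of the delay be, and what does a light tail cost?**

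**Information-theoretic lower bound.** We bound the exponential moments of the delay of every detector (Theorem 2). There is one constraint for each probability vector on the post-change set. Point masses give the oracle's constraints, and the other vectors measure the cost of the search.

**$\eta$-Tempered Change Detector ($\eta$-TCD).** We give a recursive detector showing that there are no further constraints (Theorems 1 and 3). We also identify when the search remains free at small tail rates (Theorem 4).

**Deadlines.** Let the false alarm and miss probabilities be $e^{-b}$ and $e^{-c}$. For a Gaussian anomaly of information $I$ at one of $d$ locations, the optimal deadline matches the oracle's if and only if $c\le b/d^2$. Over a wide range above this threshold it is $(1+1/d)(b+dc)/I$ (Theorem 6). Every finite linear Gaussian model in $\mathbb R^d$ admits the deadline $(\sqrt b+\sqrt{dc})^2/I_\theta$, and this is sharp (Theorem 7).

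## 2 Related Work

The optimality results for BQCD that we know of concern the mean delay. [GLS21] matched the oracle up to constant factors. Veeravalli, Fellouris and Moustakides [VFM24] obtained the exact first-order constant, and Huang et al. [HGBV26] attained it with UCB sampling in multichannel models. When a single stream changes, Xu, Mei and Moustakides [XMM21] come within an additive constant of the oracle.

Without sensing decisions, Poor [Poo98] solved the problem with an exponential delay penalty and a known post-change law. His rule adds a constant drift to the log-likelihood ratio, and we borrow that device. Huang and Veeravalli [HV24] study high-probability deadlines, also for one stream and a known law. Their upper bound has the form of the case $d=1$ of Theorem 6, which is Hoeffding's error tradeoff [Hoe65].

In fixed-length testing of two simple hypotheses, adaptive sensing does not improve the error exponents [Hay09, NAV13]. Kartik, Nayyar and Mitra [KNM19] find the optimal exponent against a composite alternative when the other error decays subexponentially. Open-loop sensing is already optimal in that regime. Their best response to a tempered posterior is the closest precedent for our sensing rule. In our problem both errors are exponentially small, the change time is unknown, and adaptivity matters at first order.

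We also use ideas from Blackwell's approachability theorem [Bla56], fixed-share weights [HW98], and CUSUM statistics built from predictable estimates [LP05].

## 3 Problem Setup

**General setup.** The action set $\mathcal A$ and the post-change set $\Theta$ are finite. The pre-change parameter $\theta_0\notin\Theta$ is known, and $\Theta_0=\Theta\cup\{\theta_0\}$. Under $\theta$, action $a$ produces an observation with law $\theta(a)$ and density $f_\theta(\cdot|a)$.

The $\sigma$-field $\mathcal F_t$ is generated by the learner's internal randomness and the observations $X_1,\dots,X_t$. A detector consists of $\mathcal F_{t-1}$-measurable actions $A_t$ and a stopping time $\tau\ge1$. In proofs, sampling continues after $\tau$. Under $\mathbb P^{(\nu,\theta)}$ the parameter is $\theta_0$ before round $\nu$ and $\theta$ from then on. Under $\mathbb P^{(\infty)}$ there is no change.

**Assumption 1.** For all $\theta,\lambda\in\Theta_0$ and all $a$, $\mathrm{KL}(\theta(a)\|\lambda(a))<\infty$. If $\theta\ne\lambda$, this divergence is positive for some $a$.

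We may therefore take all densities to be positive.

**Illustrative examples.** Both examples come from [GLS21].

*Pointy probes.* Actions are locations, and $\Theta$ is a family of nonempty sets $S$ of locations. After the change, locations in $S$ have law $f_1$. All other observations have law $f_0$.

*Linear sensing.* Here $\mathcal A,\Theta\subset\mathbb R^d$, $\theta_0=0$ and $\theta(a)=\mathcal N(\langle a,\theta\rangle,1)$.

**Notation.** Let $I_\theta=\max_a\mathrm{KL}(\theta(a)\|\theta_0(a))$. For nonnegative weights $w$ on $\Theta_0$ with sum $|w|>0$, put
$$C_a(w)=\min_q\sum_{\theta\in\Theta_0}w_\theta\,\mathrm{KL}(q\|\theta(a))=-|w|\log\int\prod_{\theta\in\Theta_0}f_\theta(x|a)^{w_\theta/|w|}\,dx.\tag{1}$$
To see the equality, let $q^*$ be the normalized integrand. The sum being minimized equals the right side plus $|w|\,\mathrm{KL}(q\|q^*)$. Since $q^*$ is at most a constant times $\sum_\theta f_\theta$, it has finite divergence from every $\theta(a)$.

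The first expression shows that $C_a$ is nondecreasing, positively homogeneous and superadditive. The second shows that it is continuous. We write $C_a(k,\mu)$ when $\theta_0$ has weight $k$ and $\Theta$ carries the probability vector $\mu$, and we set
$$C(k,\mu)=\max_aC_a(k,\mu).$$
The unit mass at $\theta$ is $\delta_\theta$.

**Objective specification.** As in [GLS21], $\mathcal D_{m,\alpha}$ is the class of detectors with $\mathbb P^{(\infty)}[\tau<m]\le\alpha$. Put $b=\log(1/\alpha)$. Limits are taken as $b\to\infty$, with $m/b\to\infty$ and $\log m=o(b)$. The worst-case tail of the delay is
$$\bar P_\theta(y)=\sup_\nu\operatorname{ess\,sup}\ \mathbb P^{(\nu,\theta)}[\tau-\nu+1>y\mid\mathcal F_{\nu-1}].$$

A *profile* consists of positive *offsets* $D_\theta$ and *rates* $\rho_\theta$ for $\theta\in\Theta$. It is *achievable* if, for every $\varepsilon\in(0,1)$ and all small $\alpha$, some detector in $\mathcal D_{m,\alpha}$ satisfies
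$$\bar P_\theta\big((1+\varepsilon)D_\theta b+x\big)\le e^{-(1-\varepsilon)\rho_\theta x}\qquad\text{for all }\theta\in\Theta,\ x\ge0.\tag{2}$$

**Statement of the main result.**

**Theorem 1.** *Let $\kappa_\theta=\rho_\theta D_\theta$. The profile is achievable if and only if*
$$C(\langle\mu,\kappa\rangle,\mu)\ \ge\ \langle\mu,\rho\rangle\qquad\text{for every probability vector }\mu\text{ on }\Theta.\tag{3}$$
*Condition (3) is necessary even if (2) is required only for the unconditional tail at $\nu=1$.*

The theorem also holds under the classical constraint $\mathbb E^{(\infty)}\tau\ge e^b$ (Appendix B.3).

## 4 Fundamental Lower Bounds on the Tail of the Delay

**Theorem 2.** *Let $k>0$, and let $\mu$ and positive rates $\rho_\theta$ satisfy $\Gamma:=\langle\mu,\rho\rangle-C(k,\mu)>0$. Every detector in $\mathcal D_{m,\alpha}$ satisfies*
$$\sum_\theta\mu_\theta\log\mathbb E^{(1,\theta)}\big[e^{\rho_\theta\tau}\big]\ \ge\ \min\Big\{k\log\frac1\alpha,\ \Gamma(m-1)\Big\}-(1+k)\log2.$$

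**Information structure.** For a point mass, $C_a(k,\delta_\theta)/k$ is the Rényi divergence of order $1/(1+k)$ between $\theta(a)$ and $\theta_0(a)$. An oracle that cares about the tail therefore ranks actions by a Rényi divergence.

For general $\mu$, the minimizer in (1) describes ambiguous data. Such data are too close to $\theta_0$ to justify an alarm, yet remain plausible under several post-change parameters. This couples the delays at different parameters.

**Proof sketch for Theorem 2.** Generate every observation from the minimizer in (1). The likelihood ratio against the null is then bounded in terms of a geometric mean of the post-change likelihood ratios, whichever actions are played. Hölder's inequality at the stopping time separates the false alarm probability from the exponential moments. Appendix A gives the details.

## 5 The $\eta$-TCD Algorithm

The algorithm of [GLS21] keeps a queue for each parameter, fed by a processing function $g_\theta$. It usually plays the best action for the longest queue. Theorem 2 suggests responding to a mixture of parameters instead. Define
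$$g_\theta(x,a)=\frac1{1+\kappa_\theta}\Big(\log\frac{f_\theta(x|a)}{f_{\theta_0}(x|a)}+\rho_\theta\Big),\qquad\Lambda(p,a)=\int f_{\theta_0}(x|a)\,e^{\sum_\theta p(\theta)g_\theta(x,a)}\,dx.$$

> **Algorithm 1 ($\eta$-TCD).** The inputs are $(\kappa_\theta,\rho_\theta)_{\theta\in\Theta}$, numbers $\eta,\sigma\in(0,1)$ and a threshold $h>0$. Let $p_1$ be uniform on $\Theta$ and $W_0=0$. In round $t=1,2,\dots$:
>
> 1. Play $A_t\in\arg\min_a\Lambda(p_t,a)$ and observe $X_t$.
> 2. Set $\xi_t=\dfrac1\eta\log\Big(\dfrac1{1-\sigma}\sum_\theta p_t(\theta)e^{\eta g_\theta(X_t,A_t)}\Big)$.
> 3. Set $p_{t+1}(\theta)=p_t(\theta)e^{\eta(g_\theta(X_t,A_t)-\xi_t)}+\sigma/|\Theta|$.
> 4. Set $W_t=(W_{t-1}+\xi_t)^+$, and stop if $W_t\ge h$.

Each $p_t$ is a probability vector. The numbers $\eta^{-1}\log p_t(\theta)$ act as relative queue lengths, and the term $\sigma/|\Theta|$ keeps any queue from falling far behind.

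### 5.1 Theoretical guarantees for the $\eta$-TCD algorithm

**Theorem 3 (false alarm and delay tail).** *Suppose that (3) is strict for every $\mu$. Choose $\eta$ sufficiently small and then $\sigma$ sufficiently small, independently of $h$. Put $B=\eta^{-1}\log(|\Theta|/\sigma)$. For all $h>0$ and integers $n\ge1$:*

1. *(Time to false alarm) $\mathbb P^{(\infty)}[\tau\le n]\le ne^{-h}$. In particular, $h=\log(m/\alpha)$ gives a detector in $\mathcal D_{m,\alpha}$.*
2. *(Detection delay) $\bar P_\theta(n)\le\exp\{\kappa_\theta h+(1+\kappa_\theta)B-\rho_\theta n\}$ for every $\theta\in\Theta$.*

**Comparison with the oracle.** Apply Theorem 1 to $\Theta=\{\theta\}$. The oracle's best offset at rate $\rho$ is $\kappa^*_\theta/\rho$, where $\kappa_\theta^*$ is the least $k$ with $C(k,\delta_\theta)\ge\rho$.

**Theorem 4 (small rates).**

1. *For each $\varepsilon>0$, the offsets $(1+\varepsilon)/I_\theta$ are achievable with a common positive rate.*
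2. *Suppose that each $\theta$ has a unique action $a_\theta^*$ attaining $I_\theta$. For all sufficiently small common rates $\rho$, the oracle's offsets are jointly achievable if and only if no pair $\theta,\lambda\in\Theta$ satisfies*
$$\lambda(a_\theta^*)=\theta(a_\theta^*)\quad\text{and}\quad I_\lambda>I_\theta.\tag{4}$$

Integrating the tail in part 1 recovers the first-order mean optimality of [VFM24]. Pairs satisfying (4) are the analogue of the confusing parameters of Graves and Lai [GL97]. They do not affect the first-order mean delay, but they affect the leading term at every small positive rate.

**Sketch of the proof of Theorem 3.** Condition (3) ensures that the chosen action makes $e^{\xi_1+\dots+\xi_t}$ a supermartingale under the null. This controls false alarms. On every interval, the sum of the $\xi_t$ is at least the sum of each $g_\theta$, minus $B$. As long as there is no alarm, the likelihood ratio of $\theta$ is therefore at most that supermartingale times a factor decaying like $e^{-\rho_\theta n}$. The proof never needs to identify $\theta$.

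## 6 Deadlines and the Benefits of Adaptivity

Fix $r>0$ and put $c=rb$. The *optimal deadline* $T^*$ is the least $n$ for which some detector in $\mathcal D_{m,\alpha}$ has $\max_\theta\bar P_\theta(n)\le e^{-c}$. Let $R(k)=\min_\mu C(k,\mu)$, which is positive for $k>0$ by Assumption 1.

**Theorem 5 (general models).**
$$(1-o(1))\frac c{R(r)}\ \le\ T^*\ \le\ (1+o(1))\inf_{k>0}\frac{kb+c}{R(k)}\ \le\ (2+o(1))\frac c{R(r)}.$$

In general we determine a single deadline only within this factor of two. The two illustrative examples have sharp answers.

**Isolated and structured anomalies.** For pointy probes, define
$$\frac1d=\max_\pi\min_{S\in\Theta}\pi(S),\qquad\phi(x)=-\log\int f_0^{1-x}f_1^x,$$
where $\pi$ ranges over distributions on locations. Isolated anomalies on $N$ locations have $d=N$. Intervals of length $K$ on a line of $N$ locations have $d=\lfloor N/K\rfloor$.

**Theorem 6 (pointy probes).** *For every family of anomalies, and with $s=1/(1+k)$, we have $R(k)=s^{-1}\min\{\phi(s),\phi(s/d)\}$. Moreover,*
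$$T^*\sim T_d:=\inf_{0<s<1}\frac{(1-s)b+sc}{\min\{\phi(s),\phi(s/d)\}}.$$
*One detector attains this simultaneously for any given finite set of values of $r$. The oracle's deadline is asymptotic to $T_1$. A detector whose actions are chosen in advance, possibly at random, needs at least $(1-o(1))\,dT_1$.*

*If $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(\delta,1)$ and $I=\delta^2/2$, then*
$$I\,T_d=\begin{cases}(\sqrt b+\sqrt c)^2,&r\le d^{-2},\\[2pt](1+1/d)(b+dc),&d^{-2}\le r\le d+1-1/d,\\[2pt]\big(\sqrt b+\sqrt{dc-(d-1)b}\,\big)^2,&r\ge d+1-1/d.\end{cases}$$

In the Gaussian case, Theorems 1 and 6 give the least common offset at a common rate $\rho$:
$$D(\rho)=\begin{cases}\dfrac1{I-\rho},&\rho\le\dfrac I{d+1},\\[8pt]\dfrac1\rho\Big(\dfrac I{d(I-d\rho)}-1\Big),&\dfrac I{d+1}\le\rho<\dfrac Id.\end{cases}$$
No rate $\rho\ge I/d$ is achievable. The first branch is the oracle's offset, so for $d>1$ the search is free exactly up to $\rho=I/(d+1)$.

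A non-adaptive detector needs an offset of at least
$$\sup_{r>0}\Big\{\frac{d(1+\sqrt r)^2}I-\frac r\rho\Big\}=\frac d{I-d\rho}.$$
At $\rho=I/(d+1)$, adaptivity thus reduces the offset by a factor of at least $d^2$. The gain in mean delay exhibited in [GLS21] is of order $d$.

**Linear sensing.** Here the dimension multiplies only the miss exponent.

**Theorem 7.** *In every finite linear Gaussian model in $\mathbb R^d$, and for every $k>0$, the profile*
$$D_\theta=\frac{1+dk}{I_\theta},\qquad\rho_\theta=\frac{I_\theta}{d+1/k}$$
*is achievable. Consequently, one detector in $\mathcal D_{m,\alpha}$ satisfies*
$$\bar P_\theta\Big((1+o(1))\frac{(\sqrt b+\sqrt{dc})^2}{I_\theta}\Big)\le e^{-c}\qquad\text{for all }\theta\in\Theta.$$
*For every $d$ and $r$, there is a model with coordinate probes and all $I_\theta=I$ in which $T^*\sim(\sqrt b+\sqrt{dc})^2/I$.*

The extremal model has an isolated anomaly together with a weaker shift at every other location. Comparison with Theorem 6 shows that this extra signal can make detection slower, because it hides the best location.

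The table evaluates the formulas at $d=25$, in units of $b/I$.

| | $r=0.01$ | $r=0.1$ | $r=1$ | $r=10$ |
|---|---|---|---|---|
| Oracle | 1.21 | 1.73 | 4 | 17.3 |
| Isolated anomaly, optimal | 1.30 | 3.64 | 27.0 | 261 |
| Hardest linear model, optimal | 2.25 | 6.66 | 36 | 283 |
| Isolated anomaly, non-adaptive (lower bound) | 30.25 | 43.3 | 100 | 433 |

# Appendix

## A Proof of Theorem 2

Put $s=1/(1+k)$ and $V=\sum_\theta\mu_\theta\log\mathbb E^{(1,\theta)}e^{\rho_\theta\tau}$. We may assume $V<\infty$. Let $L_\theta(n)$ be the likelihood ratio of $\mathbb P^{(1,\theta)}$ against $\mathbb P^{(\infty)}$ on $\mathcal F_n$, and set
$$M_n=\prod_\theta\big(L_\theta(n)e^{\rho_\theta n}\big)^{s\mu_\theta}.$$
Let $\mathbb Q$ be the law under which action $a$ produces the density
$$q_a=e^{sC_a(k,\mu)}f_{\theta_0}(\cdot|a)^{1-s}\prod_\theta f_\theta(\cdot|a)^{s\mu_\theta}.$$
On $\mathcal F_n$,
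$$\frac{d\mathbb Q}{d\mathbb P^{(\infty)}}=M_n\exp\Big\{s\sum_{t\le n}\big(C_{A_t}(k,\mu)-\langle\mu,\rho\rangle\big)\Big\}\le M_ne^{-s\Gamma n}.$$

Let $\tau'=\min\{\tau,m-1\}$. For $E\in\mathcal F_{\tau'}$, Hölder's inequality with weights $1-s$ and $s\mu_\theta$ gives
$$\mathbb E^{(\infty)}[M_{\tau'}\mathbf 1_E]\le\mathbb P^{(\infty)}[E]^{1-s}\prod_\theta\big(\mathbb E^{(1,\theta)}e^{\rho_\theta\tau'}\big)^{s\mu_\theta}\le\mathbb P^{(\infty)}[E]^{1-s}e^{sV}.$$
Apply this to $\{\tau<m\}$ and to its complement, on which $\tau'=m-1$. We obtain
$$1=\mathbb Q[\tau<m]+\mathbb Q[\tau\ge m]\le e^{sV}\big(\alpha^{1-s}+e^{-s\Gamma(m-1)}\big).$$
Bound the sum by twice its larger term and take logarithms, using $(1-s)/s=k$. ∎

## B Proofs of Theorems 3 and 1

### B.1 Time to false alarm

**Lemma 1.** *If (3) is strict for all $\mu$, then for small $\eta$ and then small $\sigma$ we have $\mathbb E^{(\infty)}[e^{\xi_t}\mid\mathcal F_{t-1}]\le1$ for all $t$.*

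*Proof.* Given a probability vector $p$, put
$$s=\sum_\theta\frac{p(\theta)}{1+\kappa_\theta},\qquad\mu_\theta=\frac{p(\theta)}{s(1+\kappa_\theta)}.$$
Then $\mu$ is a probability vector and $1+\langle\mu,\kappa\rangle=1/s$. By (1),
$$\Lambda(p,a)=\exp\big\{s\big(\langle\mu,\rho\rangle-C_a(\langle\mu,\kappa\rangle,\mu)\big)\big\}.\tag{5}$$
Continuity and compactness give $\Lambda^*:=\max_p\min_a\Lambda(p,a)<1$.

Now define
$$\Lambda_\eta(p,a)=\int f_{\theta_0}(x|a)\Big(\sum_\theta p(\theta)e^{\eta g_\theta(x,a)}\Big)^{1/\eta}dx.$$
The power mean in the integrand is continuous in $p$ and decreases to the geometric mean as $\eta\downarrow0$. It is at most
$$\sum_\theta e^{g_\theta}\le\sum_\theta e^{\rho_\theta}\big(1+f_\theta/f_{\theta_0}\big),$$
which is integrable against $f_{\theta_0}$. By dominated convergence, $\Lambda_\eta$ is continuous in $p$ and decreases to $\Lambda$. By Dini's theorem, the convergence is uniform.

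For small $\eta$, the chosen action therefore satisfies $\Lambda_\eta(p_t,A_t)\le(1+\Lambda^*)/2<1$. The conditional expectation in the lemma equals $(1-\sigma)^{-1/\eta}\Lambda_\eta(p_t,A_t)$, which is at most 1 for small $\sigma$. ∎

If $\tau\le n$, then $\xi_j+\dots+\xi_t\ge h$ for some $1\le j\le t\le n$. For each $j$, Lemma 1 and the maximal inequality for nonnegative supermartingales bound the probability of this event by $e^{-h}$. A union bound over $j$ proves part 1 of Theorem 3.

### B.2 Detection delay

Fix $\nu$, $\theta$ and $n$. All sums below run over $\nu\le t<\nu+n$. Write $\Xi=\sum\xi_t$ and $G=\sum g_\theta(X_t,A_t)$.

On every history $p_\nu(\theta)\ge\sigma/|\Theta|$, so step 3 of the algorithm gives
$$1\ge p_{\nu+n}(\theta)\ge\frac\sigma{|\Theta|}e^{\eta(G-\Xi)}.$$
Thus $G\le\Xi+B$. On $E=\{\tau\ge\nu+n\}$ we also have $\Xi\le W_{\nu+n-1}<h$. On $E$, the log-likelihood ratio $Z$ of $\theta$ against $\theta_0$ over these $n$ rounds therefore satisfies
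$$Z=(1+\kappa_\theta)G-\rho_\theta n\le\Xi+\kappa_\theta h+(1+\kappa_\theta)B-\rho_\theta n.$$
Since $E\in\mathcal F_{\nu+n-1}$,
$$\mathbb P^{(\nu,\theta)}[E\mid\mathcal F_{\nu-1}]=\mathbb E^{(\infty)}[e^Z\mathbf 1_E\mid\mathcal F_{\nu-1}]\le e^{\kappa_\theta h+(1+\kappa_\theta)B-\rho_\theta n}\,\mathbb E^{(\infty)}[e^\Xi\mid\mathcal F_{\nu-1}].$$
The last expectation is at most 1 by Lemma 1. This proves part 2. ∎

### B.3 Proof of Theorem 1

**Sufficiency.** Keep $\kappa$ fixed and run Algorithm 1 with rates $\rho'_\theta=\rho_\theta/(1+\varepsilon/2)$, which make (3) strict. Take $h=\log(m/\alpha)=(1+o(1))b$. By Theorem 3, uniformly in $x\ge0$,
$$\log\bar P_\theta\big((1+\varepsilon)D_\theta b+x\big)\le\kappa_\theta b\Big(1+o(1)-\frac{1+\varepsilon}{1+\varepsilon/2}\Big)-\rho'_\theta x.$$
For small $\alpha$, this is at most $-(1-\varepsilon)\rho_\theta x$.

**Necessity.** Suppose (3) fails at $\mu$. By continuity, there are $k>\langle\mu,\kappa\rangle$ and $\varepsilon\in(0,1/2)$ with $C(k,\mu)<(1-2\varepsilon)\langle\mu,\rho\rangle$.

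Suppose also that (2) holds at $\nu=1$. Then $\tau$ is stochastically at most $(1+\varepsilon)D_\theta b$ plus an exponential variable of rate $(1-\varepsilon)\rho_\theta$. Hence
$$\mathbb E^{(1,\theta)}e^{(1-2\varepsilon)\rho_\theta\tau}\le e^{\kappa_\theta b}/\varepsilon.$$
Apply Theorem 2 with the rates $(1-2\varepsilon)\rho_\theta$. Since $m/b\to\infty$, it gives $\langle\mu,\kappa\rangle b\ge kb-O(1)$, a contradiction. ∎

**Mean time to false alarm.** Part 1 of Theorem 3 implies $\mathbb E^{(\infty)}\tau\ge e^h/2$, so sufficiency carries over with $h=b+\log2$.

For necessity we use the window argument of [Lai98]. Suppose $\mathbb E^{(\infty)}\tau\ge e^b$, and let $m=\lceil b^2\rceil$. Some $\nu$ with $\mathbb P^{(\infty)}[\tau\ge\nu]>0$ satisfies
$$\mathbb P^{(\infty)}[\tau-\nu+1<m\mid\tau\ge\nu]\le me^{-b}.$$
Otherwise a geometric comparison would give $\mathbb E^{(\infty)}\tau\le(m-1)e^b/m$. Condition on $\tau\ge\nu$ and treat the past as internal randomness. This gives a detector in $\mathcal D_{m,me^{-b}}$, to which the preceding argument applies because $b-\log m\sim b$.

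## C Proof of Theorem 4

Rényi divergence converges to Kullback–Leibler divergence as its order increases to 1 [EH14]. Thus
$$C_a(k,\delta_\theta)/k\to\mathrm{KL}(\theta(a)\|\theta_0(a))\qquad(k\downarrow0).\tag{6}$$
The number $C_a(\delta_\theta+\delta_\lambda)$ is positive exactly when $\theta(a)\ne\lambda(a)$. Let $\gamma$ be its smallest positive value over all $a$ and all $\theta,\lambda\in\Theta_0$.

**Step 1: reduction to nearly pure mixtures.** Fix $\mu$, and let $\theta$ be a point of largest mass. If $\mu_\theta<1$, some $\lambda\ne\theta$ has $\mu_\theta\ge\mu_\lambda\ge(1-\mu_\theta)/|\Theta|$. An action separating $\theta$ from $\lambda$ gives $C(k,\mu)\ge\gamma\mu_\lambda$ for every $k$. It therefore suffices to verify (3) when $1-\mu_\theta<|\Theta|\rho/\gamma$.

**Step 2: part 1.** Here $\kappa_\theta=(1+\varepsilon)\rho/I_\theta$. Monotonicity, homogeneity and (6) give
$$C(\langle\mu,\kappa\rangle,\mu)\ge\mu_\theta C(\kappa_\theta,\delta_\theta)\ge(1+\varepsilon-o(1))\rho$$
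as $\rho\to0$, uniformly over the remaining $\mu$. So (3) holds for small $\rho$.

**Step 3: part 2.** By (6), $\kappa^*_\theta\sim\rho/I_\theta$. For small $\rho$, the action $a^*_\theta$ is the unique maximizer of $C_a(\kappa^*_\theta,\delta_\theta)$. Hence $\kappa_\theta^*$ is the least $k$ with $C_{a^*_\theta}(k,\delta_\theta)=\rho$.

*Case 1: no pair satisfies (4).* Take $\mu$ and $\theta$ as in Step 1. Put $a=a_\theta^*$ and $U=\{\lambda\in\Theta:\lambda(a)=\theta(a)\}$. Every $\lambda\in U$ has $I_\lambda=I_\theta$, so $a^*_\lambda=a$ and $\kappa_\lambda^*=\kappa_\theta^*$.

Let $x=1-\mu(U)$, which is below $1/2$ for small $\rho$. When evaluating $C_a$, we may move all the mass of $U$ to $\theta$. Since $\langle\mu,\kappa^*\rangle\ge(1-2x)\kappa_\theta^*$, superadditivity gives
$$C_a(\langle\mu,\kappa^*\rangle,\mu)\ge(1-2x)C_a(\kappa^*_\theta,\delta_\theta)+\sum_{\lambda\notin U}\mu_\lambda C_a(\delta_\theta+\delta_\lambda)\ge(1-2x)\rho+\gamma x.$$
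This is at least $\rho$ when $\rho\le\gamma/2$.

*Case 2: a pair $\theta,\lambda$ satisfies (4).* For small $\rho$ we have $\kappa_\lambda^*<\kappa_\theta^*$. Take $\mu=(1-x)\delta_\theta+x\delta_\lambda$ with $x>0$, so that $k:=\langle\mu,\kappa^*\rangle<\kappa^*_\theta$. For $a=a^*_\theta$ we have $C_a(k,\mu)=C_a(k,\delta_\theta)<\rho$. Every other action gives a value below $\rho$ at $x=0$, and hence for small $x$. So (3) fails. ∎

## D Proofs of Theorems 5–7

### D.1 A lower bound for deadlines

For each action $a$, fix a finite list of densities with finite divergence from every $\theta(a)$. An *environment* chooses, using $\mathcal F_{t-1}$, a density $q_t$ from the list for $A_t$. For a horizon $n$, put
$$K_\theta=\sum_{t\le n}\mathrm{KL}(q_t\|\theta(A_t)),\qquad\theta\in\Theta_0.$$

**Lemma 2.** *Fix $\varepsilon>0$ and let $n=O(b)$. Suppose that, against a detector in $\mathcal D_{m,\alpha}$, some environment always ensures*
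$$K_{\theta_0}\le(1-\varepsilon)b,\qquad\min_{\theta\in\Theta}K_\theta\le(1-\varepsilon)c.$$
*Then $\max_\theta\mathbb P^{(1,\theta)}[\tau>n]>e^{-c}$ for small $\alpha$, uniformly over such detectors.*

*Proof.* Let $\mathbb Q$ be the law under which $X_t$ is drawn from $q_t$, and put
$$Y_\theta=\sum_{t\le n}\log\frac{q_t(X_t)}{f_\theta(X_t|A_t)}.$$
Under $\mathbb Q$, the difference $Y_\theta-K_\theta$ is a sum of martingale differences whose conditional laws come from a fixed finite list of integrable laws. Truncating them at level $y$ gives
$$\mathbb E_{\mathbb Q}|Y_\theta-K_\theta|\le y\sqrt n+n\,\zeta(y),$$
where $\zeta(y)\to0$ as $y\to\infty$. Taking $y=b^{1/4}$ shows that this expectation is $o(b)$.

With $\mathbb Q$-probability $1-o(1)$, we therefore have $Y_{\theta_0}\le(1-\varepsilon/2)b$ and $\min_{\theta\in\Theta}Y_\theta\le(1-\varepsilon/2)c$. Since $n<m$ for small $\alpha$, changing measure gives
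$$1=\mathbb Q[\tau\le n]+\mathbb Q[\tau>n]\le o(1)+e^{(1-\varepsilon/2)b}\alpha+e^{(1-\varepsilon/2)c}\sum_\theta\mathbb P^{(1,\theta)}[\tau>n].$$
If every probability in the sum were at most $e^{-c}$, the right side would tend to 0. ∎

### D.2 Proof of Theorem 5

The constant profile with rate $R(k)$ and offset $k/R(k)$ satisfies (3). Taking $x=c/((1-\varepsilon)R(k))$ in (2) gives the first upper bound. The choice $k=r$ gives the second.

For the lower bound, let $\mu$ attain $R(r)$. Let the environment answer action $a$ with the minimizer defining $C_a(r,\mu)$. Then
$$rK_{\theta_0}+\sum_\theta\mu_\theta K_\theta\le nR(r).$$
All terms are nonnegative, so Lemma 2 applies with $n=\lfloor(1-\varepsilon)c/R(r)\rfloor$. ∎

### D.3 Proof of Theorem 6

Write $\psi(s)=\min\{\phi(s),\phi(s/d)\}$. The function $\phi$ is concave and nonnegative on $[0,1]$, and it vanishes at both ends.

**Step 1: the value of $R$.** Put $u_a=\mu\{S:a\in S\}$. By (1), $C_a(k,\mu)=\phi(su_a)/s$. By the minimax theorem, $\min_\mu\max_au_a=1/d$. A location with the largest $u_a$ thus has $su_a\in[s/d,s]$, and concavity gives $C_a(k,\mu)\ge\psi(s)/s$.

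Conversely, a point mass gives $R(k)\le\phi(s)/s$. If $\phi(s/d)<\phi(s)$, then $\phi$ is increasing on $[0,s/d]$, and the minimax $\mu$ gives $R(k)\le\phi(s/d)/s$. This proves the formula for $R$. Theorem 5 then yields $T^*\le(1+o(1))T_d$.

**Step 2: two densities.** For $q$ with finite divergences $d_i(q)=\mathrm{KL}(q\|f_i)$, $i=0,1$, define the points
$$P_1(q)=\Big(d_0(q),\ \big(1-\tfrac1d\big)d_0(q)+\tfrac1d\,d_1(q)\Big),\qquad P_2(q)=\big(d_0(q),\,d_1(q)\big).$$
Let $H$ be the convex hull of all these points. By (1), the minimum of $(1-s)x+sy$ over $(x,y)\in H$ is $\psi(s)$, for each $s\in[0,1]$.

Fix $0<t<T_d/b$. We claim that $H$ meets the open quadrant $O=\{x<1/t,\ y<r/t\}$. Otherwise a separating line would give $s\in[0,1]$ with $\psi(s)\ge(1-s+sr)/t$. This is impossible at $s=0$ and $s=1$, where $\psi=0$. For $0<s<1$ it contradicts $t<T_d/b$.

Both $P_1$ and $P_2$ are coordinatewise convex in $q$. Hence there are $q_1$, $q_2$ and $z\in[0,1]$ with
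$$zP_1(q_1)+(1-z)P_2(q_2)\in O.\tag{7}$$
If $d_1(q_1)<d_0(q_1)$, then $P_2(q_1)\le P_1(q_1)$ coordinatewise, and convexity lets us take $z=0$ with a new $q_2$. So we may assume $d_1(q_1)\ge d_0(q_1)$ whenever $z>0$.

**Step 3: a two-phase environment.** Let $n=\lfloor tb\rfloor$. For the first $\lfloor zn\rfloor$ rounds, answer every probe with $q_1$. By the definition of $d$, some $S\in\Theta$ has then received at most a fraction $1/d$ of the probes. In the remaining rounds, answer with $q_2$ inside $S$ and with $f_0$ outside $S$. Coordinatewise,
$$(K_{\theta_0},K_S)\le n\big(zP_1(q_1)+(1-z)P_2(q_2)\big)+O(1).$$
By (7), Lemma 2 applies, and $T^*>n$ for small $\alpha$. Hence $T^*\sim T_d$. The oracle corresponds to $\Theta=\{S\}$, for which $d=1$.

**Step 4: non-adaptive sensing.** For $t<T_1/b$, Step 2 with $d=1$ gives $q$ with $P_2(q)\in O$. Let $n=\lfloor dtb\rfloor$. The actions are $\mathcal F_0$-measurable, so the environment can choose at the outset an $S$ that receives at most $n/d$ probes. It answers with $q$ inside $S$ and with $f_0$ outside. Lemma 2 gives the claimed bound.

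**Step 5: several reliabilities at once.** Choose a nearly optimal $s_j=1/(1+k_j)$ for each of $J$ values of $r$. Run $J$ copies of Algorithm 1. Copy $j$ uses $\kappa\equiv k_j$, a common rate just below $R(k_j)$, and $\eta_j=\eta/s_j$. All copies use the same $\sigma$.

The copies then have identical weights $p_t$. Probe a location that maximizes $p_t\{S:a\in S\}$. By Step 1 and (5), this action keeps $\Lambda$ uniformly below 1 in every copy, which is all that the proof of Lemma 1 requires. Stop when any copy reaches $\log(Jm/\alpha)$. The bounds of Theorem 3 hold for each copy, and a union bound controls false alarms.

**Step 6: the Gaussian formula.** Here $\phi(x)=Ix(1-x)$. Put $c'=dc-(d-1)b$. The objective defining $IT_d$ is
$$\frac bs+\frac c{1-s}\quad\text{for }s\ge\frac d{d+1},\qquad\qquad\frac bx+\frac{c'}{1-x}\quad\text{for }x=\frac sd\le\frac1{d+1}.$$
The first branch is increasing unless $c<b/d^2$, in which case its minimum is $(\sqrt b+\sqrt c)^2$. The second is decreasing unless $c'>d^2b$, in which case its minimum is $(\sqrt b+\sqrt{c'})^2$. These two cases are mutually exclusive. When neither holds, the minimum is at the junction and equals $(1+1/d)(b+dc)$. ∎

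### D.4 Proof of Theorem 7

**Upper bound.** We adapt the trace argument behind the Kiefer–Wolfowitz theorem [KW60]. Given $\mu$, put
$$\bar\theta=\sum_\theta\mu_\theta\theta,\qquad\Sigma=\sum_\theta\mu_\theta\theta\theta^\top,\qquad M=\Sigma-\frac{\bar\theta\bar\theta^\top}{1+k}.$$
The minimizer in (1) is $\mathcal N(\langle a,\bar\theta\rangle/(1+k),1)$, so $C_a(k,\mu)=a^\top Ma/2$. Since $\Sigma\succeq\bar\theta\bar\theta^\top$,
$$\Sigma\succeq M\succeq\frac k{1+k}\Sigma\succeq\frac k{1+k}\bar\theta\bar\theta^\top.$$
Thus the range of $M$ is the span of the support of $\mu$. Let $M^+$ be the pseudoinverse. Evaluating $M\succeq\frac k{1+k}\bar\theta\bar\theta^\top$ at the vector $M^+\bar\theta$ gives $\bar\theta^\top M^+\bar\theta\le(1+k)/k$.

For $\theta$ in the support of $\mu$, Cauchy–Schwarz gives $\langle a,\theta\rangle^2\le(a^\top Ma)(\theta^\top M^+\theta)$. Maximizing over $a$ yields $I_\theta\le C(k,\mu)\,\theta^\top M^+\theta$. Averaging over $\mu$,
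$$\sum_\theta\mu_\theta I_\theta\le C(k,\mu)\operatorname{tr}(M^+\Sigma)=C(k,\mu)\Big(\operatorname{rank}M+\frac{\bar\theta^\top M^+\bar\theta}{1+k}\Big)\le C(k,\mu)\Big(d+\frac1k\Big).$$
The stated profile has $\kappa_\theta=k$ for all $\theta$, so this inequality is (3). The resulting deadline at $\theta$ is asymptotically
$$D_\theta b+\frac c{\rho_\theta}=\frac{(1+dk)b+(d+1/k)c}{I_\theta}.$$
For $k=\sqrt{r/d}$ it equals $(\sqrt b+\sqrt{dc})^2/I_\theta$.

**Sharpness.** Let $x=1/(1+\sqrt{dr})$, and take
$$\mathcal A=\{e_1,\dots,e_d\},\qquad\Theta=\{x\mathbf 1+(1-x)e_i:1\le i\le d\}.$$
Every $I_\theta$ equals $1/2$. Let the environment always answer with $\mathcal N(x,1)$. Then $K_{\theta_0}=nx^2/2$, and the least-probed coordinate gives $\min_\theta K_\theta\le n(1-x)^2/(2d)$.

For $n=\lfloor2(1-\varepsilon)(\sqrt b+\sqrt{dc})^2\rfloor$, these two quantities are at most $(1-\varepsilon)b$ and $(1-\varepsilon)c$. Lemma 2 completes the proof. ∎

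## E Discussion and Future Work

The first-order mean delay depends only on the best action for each parameter. The tail also depends on which parameters can be confused with one another, and condition (3) describes that dependence completely.

Three questions remain:

- **Single deadlines in general models.** Theorem 5 leaves a factor of two, which we close only for pointy probes and for the hardest linear models.
- **Lower-order terms.** Our results are first order in $\log(1/\alpha)$, and the admissible $\eta$ comes from a compactness argument.
- **Large parameter sets.** Algorithm 1 stores one weight per parameter, so continuous or exponentially large families would need a compact representation of the weights.
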